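# SUPPORT VECTOR REGRESSION AS NEAR-MINIMIZATION OF CONDITIONAL VALUE-AT-RISK AT ALL LEVELS, WITH APPLICATION TO INDEX TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ν-support vector regression (SVR) algorithm minimizes the *conditional value-at-risk* (CVaR) of the absolute residual at one tail probability ν. In this paper, we ask what it achieves at the other tail probabilities. For elliptical inputs and arbitrary outputs, we first prove that every linear regressor is matched by some ν-SVR solution within a factor of 3 at all levels at once, and that 3 is the best constant. Tuning ν thus replaces, up to this factor, the choice among all law-invariant coherent risk measures. We then determine, up to a universal constant, the best factor attainable with $J$ regressors, and attain it by SVR on a grid computed from the input distribution alone. For Gaussian inputs and tail probabilities down to $e^{-L}$, the best factor is asymptotic to $(2JL/\ln L)^{1/(2J)}$. The single-regressor problem is also solved, up to constants, for log-concave inputs and for Gaussian training samples. Finally, we apply the results to index tracking.

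## 1. INTRODUCTION

The ν-SVR algorithm [1] is a standard regression method whose parameter ν controls the fraction of samples outside a tube. Takeda, Gotoh, and Sugiyama [2] showed that it minimizes the CVaR [3] of the absolute residual under a norm constraint (see also [4]). As ν decreases from one to zero, the solution moves from least absolute deviations to minmax regression. In the index tracking experiments of [2], the level is selected from five values, and the resulting portfolio is judged both by its mean error and by a tail quantile.

This practice raises a question. *Does the family of ν-SVR solutions contain a good regressor for every attitude toward risk, and how many values of ν does that take?* The classical rule for choosing ν [5] optimizes asymptotic efficiency under a known noise model and does not address this question.

We first show that, for elliptical inputs, the family matches every regressor within a factor of 3 at all levels simultaneously. The output need only be integrable, and the constant is sharp. We then find a grid of $J$ levels that no $J$ regressors can beat by more than a constant factor in the worst case. For Gaussian inputs we compute the best factor with its leading constant.

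The closest earlier results concern simultaneous approximation of norms. For $m$ equally likely outcomes, $O(\ln m)$ solutions serve all CVaR levels within a constant factor [6]. For all symmetric norms, polynomially many suffice [7, 8], and in general polylogarithmically many do not [8]. A single solution can lose a factor of order $\sqrt m$. For regression with Gaussian inputs and tail probabilities down to $1/m$, we reduce both counts to $\Theta(\ln\ln m)$, and the loss of a single solution to $(1+o(1))\sqrt{2\ln m/\ln\ln m}$.

In analysis, simultaneous near-best approximation is studied through $K$-closedness [9]. We borrow the truncation argument of that theory, and our grid is a discretizing sequence of the kind used in [10]. When input and output are *jointly* elliptical, all the criteria have the same minimizer [11]. Under a single-index model, their unconstrained minimizers are parallel [12]. We make neither assumption. Omnipredictors [13] also serve many losses at once, but they post-process the prediction for each loss and so do not return a linear regressor or a portfolio.

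As an application, we obtain a rule for choosing the levels in the norm-constrained index tracking model of [2].

## 2. SVR AND SIMULTANEOUS CVAR MINIMIZATION

In this section, we fix the notation and state the problem.

### 2.1. SVR

For an integrable random variable $r$ and a *level* $\nu\in(0,1]$, the CVaR of $|r|$ is
$$\|r\|_{(\nu)}:=\min_{\alpha\ge0}\Big\{\alpha+\frac1\nu\mathbb E[|r|-\alpha]^+\Big\}.$$
This is the mean of the largest fraction ν of the values of $|r|$ [3]. It is a norm, it is continuous and nonincreasing in ν, and $\nu\|r\|_{(\nu)}$ is nondecreasing. Clipping $r$ at the optimal α *splits $r$ at level ν*:
$$r=r'+r'',\qquad \mathbb E|r'|\le\nu\|r\|_{(\nu)},\qquad \|r''\|_\infty\le\|r\|_{(\nu)}.\tag{1}$$

Let $(x,y)\in\mathbb R^n\times\mathbb R$ be integrable with distribution $P$. Let $W\subset\mathbb R^n$ be compact and convex with more than one point, and let $V$ be the span of $W-W$. We assume that $\langle u,x\rangle$ is not almost surely zero for any nonzero $u\in V$. Put
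$$\phi_\nu(w):=\|y-\langle w,x\rangle\|_{(\nu)},\qquad v(\nu):=\min_{w\in W}\phi_\nu(w),$$
and let $w_\nu$ denote any minimizer. When $P$ is an empirical distribution and $W$ is a ball, this is the norm-constrained form of ν-SVR in [2], with $\beta=1-\nu$. The intercept is treated at the end of Section 3.2.

### 2.2. Simultaneous CVaR Minimization

Fix the smallest level of interest $\nu_0\in(0,1)$, and write $L:=\ln(1/\nu_0)$. The *SVR path* is the set of all minimizers $w_\nu$ with $\nu\in[\nu_0,1]$. It is compact because $\phi_\nu(w)$ is jointly continuous. We consider two properties of a set $A\subset W$.

- $A$ is a *κ-cover* if, for every $\mu\in[\nu_0,1]$, some $\bar w\in A$ has $\phi_\mu(\bar w)\le\kappa v(\mu)$.
- $A$ is *κ-complete* if, for every $w\in W$, some $\bar w\in A$ has $\phi_\mu(\bar w)\le\kappa\phi_\mu(w)$ for all $\mu\in[\nu_0,1]$.

Completeness is the stronger property, since one member of $A$ must match the competitor at every level. Given $W$ and the distribution of $x$, let $\kappa_J$ be the infimum of all κ such that every $P$ with this input distribution has a κ-cover of at most $J$ points. These points may depend on $P$ in any way.

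Our main assumption is the following.

**(E)** There are a norm $\|\cdot\|$ on $V$ and a random variable $Z$ such that $\langle u,x\rangle$ is distributed as $\|u\|Z$ for all $u\in V$.

It holds for centered elliptical inputs, such as Gaussian and multivariate $t$ inputs, and it does not involve $y$. Put
$$s(\nu):=\|Z\|_{(\nu)},\qquad K(\nu):=\nu s(\nu).$$
Under (E), the triangle inequality gives
$$|\phi_\nu(w)-\phi_\nu(\bar w)|\le s(\nu)\|w-\bar w\|\le\phi_\nu(w)+\phi_\nu(\bar w).\tag{2}$$
The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

## 3. SVR AS SIMULTANEOUS CVAR MINIMIZATION

In this section, we treat first the whole path and then finite grids. After that, we turn to learning from samples and to inputs that violate (E).

### 3.1. Completeness of the SVR Path

Let $\gamma(\mu,\nu):=\max\{K(\mu)/K(\nu),\ s(\mu)/s(\nu)\}$.

**Lemma 1** *Assume (E).*

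*(a) If $\bar w\in W$ and $\phi_\nu(\bar w)\le\theta v(\nu)$, then for all $w\in W$ and $\mu\in(0,1]$,*
$$s(\mu)\|\bar w-w\|\le(1+\theta)\gamma(\mu,\nu)\phi_\mu(w).$$

*(b) Let $A\subset W$ be compact. Suppose that, for all $w\in W$ and $\mu\in[\nu_0,1]$, some $\bar w\in A$ satisfies $s(\mu)\|\bar w-w\|\le M\phi_\mu(w)$. Then $A$ is $(1+M)$-complete.*

*Proof.* By (2),
$$s(\nu)\|\bar w-w\|\le(1+\theta)\phi_\nu(w)\le(1+\theta)\max\{1,\mu/\nu\}\phi_\mu(w).$$
Multiplying by $s(\mu)/s(\nu)$ gives (a). For (b), the point of $A$ nearest to $w$ satisfies the assumed inequality for every μ. Now apply the left inequality of (2). □

In particular, a compact κ-cover is $(\kappa+2)$-complete. This use of two triangle inequalities is familiar from minimum distance estimation [14].

To include other criteria, consider any functional
$$\rho(r)=\sup_{\lambda\in\mathcal M}\int\|r\|_{(\mu)}\,\lambda(d\mu),\tag{3}$$
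where $\mathcal M$ is a family of positive measures on $(0,1]$. Examples are the $L_p$ norms and, by Kusuoka's representation [15], the law-invariant coherent risk measures of $|r|$ with the Fatou property.

**Theorem 2** *Under (E), the SVR path is 3-complete. For every ρ of the form (3) with $\rho(Z)<\infty$,*
$$\inf_{0<\nu\le1}\rho(y-\langle w_\nu,x\rangle)\le3\inf_{w\in W}\rho(y-\langle w,x\rangle).$$
*In neither statement can 3 be replaced by a smaller constant, even for rotation-invariant inputs in $\mathbb R^2$.*

*Proof.* Lemma 1 with $\nu=\mu$ and $\theta=1$ gives the first statement. For the second, fix $w$ and let $d:=\inf_\nu\|w_\nu-w\|$. Lemma 1(a) gives $d\,s(\mu)\le2\phi_\mu(w)$ for every μ, so $d\,\rho(Z)\le2\rho(y-\langle w,x\rangle)$. The triangle inequality for ρ finishes the argument. Sharpness is proved in Appendix A. □

Some assumption on the input is necessary, as Section 4.2 shows.

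### 3.2. The Optimal Grid of Levels

Define
$$\Gamma_J:=\min\ \max_{1\le j\le J}\ \max\Big\{\frac{K(\mu_{j-1})}{K(\tau_j)},\ \frac{s(\mu_j)}{s(\tau_j)}\Big\},\tag{4}$$
where the minimum is over $1=\mu_0\ge\tau_1\ge\mu_1\ge\dots\ge\tau_J\ge\mu_J=\nu_0$. We call minimizing levels $\tau_1,\dots,\tau_J$ an *optimal grid*. They depend only on $Z$, $J$ and $\nu_0$.

**Theorem 3** *Under (E), the SVR solutions on an optimal grid form a $(1+2\Gamma_J)$-complete set, and*
$$\frac{\Gamma_J-5}{4}\le\kappa_J\le1+2\Gamma_J.$$

The proof is given in Appendix B. Since $\kappa_J\ge1$, the guarantee of the SVR grid is within a universal constant of the best possible. We note three consequences.

*One regressor.* For $J=1$, the two ratios in (4) move in opposite directions as $\tau_1$ varies. Equating them gives
$$\nu^*=\frac{\mathbb E|Z|}{\|Z\|_{(\nu_0)}},\qquad\Gamma_1=\frac{s(\nu_0)}{s(\nu^*)}.\tag{5}$$

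*Power tails.* Suppose that $s(\nu)\asymp\nu^{-1/q}$, as for the $t$ distribution with $q>1$ degrees of freedom. With both ratios equal to Γ, each $j$ lowers the level by a factor of order $\Gamma^{q/(q-1)}\Gamma^q$. Hence
$$\kappa_J\asymp\nu_0^{-(q-1)/(q^2J)},$$
with constants depending on $Z$.

*Number of regressors.* Take $\tau_j=\mu_{j-1}$ and let $s$ grow by a factor $1+\epsilon$ at each step, where $\epsilon\le1$. This gives a $(3+2\epsilon)$-complete set of size $O(1+\epsilon^{-1}\ln(s(\nu_0)/s(1)))$. For large $L$, the size is always $O(L/\epsilon)$. For Gaussian inputs it is $O(\epsilon^{-1}\ln L)$, because $s(\nu)\asymp\sqrt{\ln(e/\nu)}$. In that case, bounded ratios in (4) let $\ln(e/\mu_j)$ grow by only a bounded factor per step. Thus every fixed κ requires $\Omega(\ln L)$ regressors.

For Gaussian inputs, the leading constant can also be found (see Appendix C).

**Theorem 4** *Let $x$ be centered Gaussian. For fixed $J$, uniformly in the dimension and in $W$,*
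$$\kappa_J=(1+o(1))\Big(\frac{2JL}{\ln L}\Big)^{1/(2J)}\qquad(L\to\infty).$$
*The upper bound is attained by $J$ SVR solutions, each selected from two prescribed levels.*

The completeness guarantees extend to a free intercept $b$ if $x-\mathbb Ex$ satisfies (E). Indeed, $\|z+b\|_{(\nu)}\ge\|z\|_{(\nu)}$ for symmetric $z$, so Lemma 1(a) still holds for the slopes. Reset each fitted intercept so that the residual has mean zero. If a competitor with slope $w$ has residual $r$, the fitted residual is then
$$(r-\mathbb Er)-\langle w_\nu-w,x-\mathbb Ex\rangle.$$
Since $\|r-\mathbb Er\|_{(\mu)}\le2\|r\|_{(\mu)}$, the factors $3$ and $1+2\Gamma_J$ increase by at most one.

### 3.3. Generalization Performance

Here, we replace $w_\nu$ by the SVR solution $\hat w_\nu$ computed from $m$ independent samples. Completeness is still measured under $P$. The proof of the next theorem is given in Appendix D.

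**Theorem 5** *Assume (E) with $\mathbb EZ^2=1$. Let $\tau_1,\dots,\tau_J$ be an optimal grid, and let $\epsilon,\delta\in(0,1)$. If*
$$m\ge n\Big(\frac{40J}{\epsilon\,\delta\,\tau_J\,s(1)}\Big)^2,$$
*then, with probability at least $1-\delta$, the set $\{\hat w_{\tau_1},\dots,\hat w_{\tau_J}\}$ is $(1+(2+\epsilon)\Gamma_J)$-complete.*

For Gaussian inputs, $\nu^*\asymp L^{-1/2}$ when $L\ge1$. For fixed δ, therefore, $O(nL)$ samples give a single regressor with the optimal order of guarantee down to level $e^{-L}$. When $nL\ll e^L$, such a sample typically contains no point of that tail.

### 3.4. Non-Elliptical Inputs

For one regressor, we can go beyond (E). Let
$$B(\nu):=\max_{u\in V\setminus\{0\}}\frac{\|\langle u,x\rangle\|_{(\nu_0)}}{\|\langle u,x\rangle\|_{(\nu)}}.$$

**Lemma 6** *The following statements hold for every input distribution.*

*(a) For $\nu\in[\nu_0,1]$, the set $\{w_\nu\}$ is a $\max\{1/\nu,\,1+2B(\nu)\}$-cover.*

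*(b) If $u\in V\setminus\{0\}$ and $\langle u,x\rangle=z'+z''$, then*
$$\kappa_1+1\ge\frac{\|\langle u,x\rangle\|_{(\nu_0)}}{B(1)\,\mathbb E|z'|+\|z''\|_\infty}.$$

This lemma and the next theorem are proved in Appendix E.

**Theorem 7** *Let $x$ be log-concave, not necessarily centered, and let $\nu\in[\nu_0,1]$ solve $\nu B(\nu)=1$. Then $\{w_\nu\}$ is a $(1+2/\nu)$-cover, and $\kappa_1\asymp1/\nu$. For $L\ge2$, the supremum of $\kappa_1$ over log-concave inputs is of order $L/\ln L$.*

SVR is thus optimal, up to a universal constant, for each log-concave distribution separately. A constant coordinate is allowed, so a bounded intercept is included.

Empirical distributions also violate (E). The next theorem, proved in Appendix F, concerns the training residuals. The outputs may be chosen after the inputs have been seen.

**Theorem 8** *Let the input distribution be uniform on $m\ge2n$ independent standard Gaussian vectors in $\mathbb R^n$, and let $W$ have nonempty interior. The following statements hold with probability tending to one as $m\to\infty$.*

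*(a) For $\nu_0=1/m$ and $N:=n+\ln m$,*
$$\kappa_1\asymp\sqrt{\frac{N}{\ln(e\min\{N,\,m/N\})}},$$
*and SVR with $\nu=N^{-1/3}$ attains this order for all outputs.*

*(b) Let $\nu_0=k_0/m$ for an integer $k_0$, and suppose that $n=o(k_0\ln(em/k_0))$. Then, for all outputs, the SVR path is $(3+o(1))$-complete. For fixed $\epsilon\in(0,1)$, it contains a $(3+\epsilon)$-complete set of $O(\epsilon^{-1}\ln\ln m)$ points.*

## 4. APPLICATION: CHOOSING THE LEVEL IN INDEX TRACKING

In this section, we interpret the results for a fund that replicates an index.

### 4.1. Background

Let $x$ be the returns of $n$ assets, $y$ the index return, and $w$ the portfolio weights. The norm-constrained CVaR (NCCVaR) model of [2] minimizes $\phi_{1-\beta}$ over
$$W=\Big\{w\ge0:\ \sum_iw_i=1,\ \|w\|_2\le C\Big\},\qquad C>1/\sqrt n.$$
Investors may measure the tracking error in different ways. A complete set is a list of portfolios that serves all of them.

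Every $u\in V$ has coordinate sum zero. Hence (E) holds if the returns are nondegenerate elliptical with a common mean. The index may depend on them nonlinearly and may have jumps of its own.

### 4.2. Traditional Models

Minimizing the squared or the absolute error does not attain $\kappa_1$. Take $w^0$ in the relative interior of $W$ and a nonzero $u\in V$. Let $y-\langle w^0,x\rangle$ equal $\langle u,x\rangle$ clipped to $[-1,1]$. Then $v(\mu)\le1$ at every level.

At $w^0$, the absolute error has a negative derivative in the direction $u$. So does the squared error, if the variance is finite. Any minimizer $\bar w$ of either error therefore differs from $w^0$, and it does not depend on $\nu_0$. By (2),
$$\phi_{\nu_0}(\bar w)\ge\|\bar w-w^0\|s(\nu_0)-1.$$
For $t$ returns with three degrees of freedom, both models thus lose a factor of order at least $\nu_0^{-1/3}$. The rule (5) loses $O(\nu_0^{-2/9})$.

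For arbitrary returns, varying β may not help. Take $m=k^2$ equally likely periods, $y=0$, $C=1$, and three assets:

- The first returns $1$ in every period.
- The second returns $k$ in the first period and $0$ afterwards.
- The third returns $2$ in the first $k$ periods and $0$ afterwards.

All three sequences are nonnegative and nonincreasing, so every CVaR is linear in $w$. Their sums over the worst $t\ge1$ periods are $t$, $k$ and $2\min\{t,k\}$. Every portfolio on the path therefore has the form $(a,1-a,0)$. Compared with the third asset, it loses a factor of at least $ak/2$ in mean error and $(1-a)k/2$ in maximum error. Thus, for $\nu_0=1/m$, the path is not κ-complete for any $\kappa<\sqrt m/4$.

### 4.3. Proposed Choice of Levels

We propose to solve NCCVaR at $\beta_j=1-\tau_j$, using the grid (4). Theorem 3 gives the following guarantee.

**Corollary 9** *Suppose that the asset returns satisfy (E). For every index and every feasible portfolio $w$, one of these $J$ portfolios has tracking CVaR at most $1+2\Gamma_J$ times that of $w$, simultaneously for all $\beta\in[0,1-\nu_0]$. No method returning $J$ portfolios can guarantee a factor below $(\Gamma_J-5)/4$.*

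For example, with Gaussian returns and confidence levels up to $0.99$, the rule (5) gives $\beta\approx0.72$.

## 5. CONCLUSIONS

We studied SVR under risk measures other than the one it is trained on. For elliptical inputs, its solutions match every regressor at all CVaR levels within the sharp factor 3. A grid computed from the inputs gives the best trade-off, up to a constant, between the number of regressors and the guarantee.

These are worst-case statements over the output, and we have not tested the grid on market data. Our example for the constant 3 has heavy tails, so the best constant for Gaussian inputs remains open. It also remains to determine $\kappa_J$ for general log-concave inputs when $J\ge2$.

## A. PROOF OF SHARPNESS IN THEOREM 2

We construct a path that circles the competitor $w=0$. Fix $p\in(1/2,1)$ and $\eta\in(0,1/2]$. Take three independent variables: $U$ uniform on $(0,1)$, $\vartheta$ uniform on the unit circle, and ξ Bernoulli with mean $p$. Let $W$ be the unit disc, and put
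$$c_t:=\big(\cos(\eta^2\ln t),\ \sin(\eta^2\ln t)\big),\qquad x:=U^{\eta-1}\vartheta,\qquad y:=\xi\langle c_U,x\rangle.$$
Then (E) holds with the Euclidean norm and $Z=U^{\eta-1}\vartheta_1$.

Set $K(t):=K(1)$ for $t>1$. Given $U\le a$, the variable $Z$ is distributed as $a^{\eta-1}Z$. Hence $K(\nu)\ge a^\eta K(\nu/a)$. For an independent Bernoulli variable $\xi'$ with mean $a$, it follows that
$$\|\xi'Z\|_{(\nu)}=aK(\nu/a)/\nu\le a^{1-\eta}s(\nu).\tag{6}$$

Next, we freeze $c_U$ at $c_\nu$. We have $|y-\xi\langle c_\nu,x\rangle|\le\eta^2h(U)$, where $h(t):=|\ln(t/\nu)|\,t^{\eta-1}$. Moreover,
$$\int_0^\nu h=\frac{\nu^\eta}{\eta^2},\qquad\sup_{t>\nu}h(t)\le\nu^{\eta-1},\qquad K(\nu)\ge\mathbb E\big[|Z|;\,U\le\nu\big]=\frac{2\nu^\eta}{\pi\eta}.$$
Therefore, for every $\nu\in(0,1]$,
$$\|y-\xi\langle c_\nu,x\rangle\|_{(\nu)}\le2\nu^{\eta-1}\le\pi\eta\,s(\nu).\tag{7}$$

The frozen residual $\langle\xi c_\nu-w,x\rangle$ is distributed as $HZ$, where $H=\|\xi c_\nu-w\|$ is independent of $Z$. Jensen's inequality gives $\|HZ\|_{(\nu)}\ge s(\nu)\mathbb EH$. Together with (6) and (7), this yields
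$$\frac{\phi_\nu(w)}{s(\nu)}\ge p\|c_\nu-w\|+(1-p)\|w\|-\pi\eta,\tag{8}$$
$$\frac{\phi_\nu(c_\nu)}{s(\nu)}\le(1-p)^{1-\eta}+\pi\eta,\qquad\frac{\phi_\nu(0)}{s(\nu)}\le p^{1-\eta}+\pi\eta.$$
Since $\|w\|\ge1-\|c_\nu-w\|$, every minimizer satisfies
$$(2p-1)\|w_\nu-c_\nu\|\le(1-p)^{1-\eta}-(1-p)+2\pi\eta.$$
The right side does not depend on ν and tends to zero with η.

Take $\nu_0=e^{-2\pi/\eta^2}$. For every $\nu\in(0,1]$, some $\mu\in[\nu_0,1]$ has $c_\mu=-c_\nu$. By (8),
$$\phi_\mu(w_\nu)\ge(1+p-o(1))s(\mu).$$
On the other hand, $\phi_{\mu'}(0)\le(p+o(1))s(\mu')$ at every level $\mu'$. Letting $\eta\to0$ and then $p\to1/2$ makes the ratio tend to 3. The same example proves sharpness of the second statement, with $\rho(r)=\sup_\mu\|r\|_{(\mu)}/s(\mu)$. □

## B. PROOF OF THEOREM 3

For $\mu\in[\mu_j,\mu_{j-1}]$, we have $\gamma(\mu,\tau_j)\le\Gamma_J$. Lemma 1 then gives completeness and the upper bound. The lower bound rests on the following construction.

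**Lemma 10** *Assume (E). Take any $\mu_0,\dots,\mu_J\in[\nu_0,1]$, any $\tau_1,\dots,\tau_J\in(0,1]$, and any $c_1,\dots,c_J>0$. Put*
$$d_j:=\sum_{i\le j}c_i\frac{s(\tau_i)}{s(\mu_j)}+\sum_{i>j}c_i\frac{K(\tau_i)}{K(\mu_j)}.$$
*Then*
$$\kappa_J+1\ge\min_{0\le i<j\le J}\frac{c_j}{d_i+d_j}.$$

*Proof.* Choose $w^0$ and $u\ne0$ so that all the points $w^j:=w^0+(c_1+\dots+c_j)u$ lie in $W$. Split $z:=\langle u,x\rangle$ at level $\tau_i$ as $z_i'+z_i''$, and set
$$y:=\langle w^0,x\rangle+\sum_ic_iz_i'.$$
The residual of $w^j$ is $\sum_{i>j}c_iz_i'-\sum_{i\le j}c_iz_i''$. From (1) and the bound $\|r\|_{(\mu)}\le\mathbb E|r|/\mu$, we obtain
$$\phi_{\mu_j}(w^j)\le\|u\|\,d_j\,s(\mu_j).$$
If $\phi_{\mu_j}(\bar w)\le\kappa v(\mu_j)$, then (2) gives $\|\bar w-w^j\|\le(\kappa+1)d_j\|u\|$. In a κ-cover with $J$ points, one point serves two of the $J+1$ indices, say $i<j$. Hence
$$c_j\|u\|\le\|w^j-w^i\|\le(\kappa+1)(d_i+d_j)\|u\|.\qquad\square$$

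We may assume $\Gamma_J>1$. Let $1<\Gamma<\Gamma_J$. Starting from $\mu_0=1$, choose $\tau_1,\mu_1,\tau_2,\dots$ in turn, each as small as possible in $[\nu_0,1]$ subject to its ratio in (4) being at most Γ. Since $\Gamma<\Gamma_J$, we end with $\mu_J>\nu_0$. By continuity, all $2J$ ratios equal Γ. Monotonicity of $s$ and $K$ then gives
$$\frac{s(\tau_i)}{s(\mu_j)}\le\Gamma^{-(j-i+1)}\quad(i\le j),\qquad\frac{K(\tau_i)}{K(\mu_j)}\le\Gamma^{-(i-j)}\quad(i>j).$$
With all $c_i=1$, we get $d_j\le2/(\Gamma-1)$, and so $\kappa_J+1\ge(\Gamma-1)/4$. Now let $\Gamma\uparrow\Gamma_J$. □

## C. PROOF OF THEOREM 4

Let $g:=(2JL/\ln L)^{1/(2J)}$, so that $g^{2J}\ln g\sim L$. We take $Z$ standard normal and use $s(\nu)\sim\sqrt{2\ln(1/\nu)}$ as $\nu\to0$. Fix $\epsilon\in(0,1)$ and let $L\to\infty$.

*Lower bound.* Put $G:=(1-\epsilon)g$, and apply Lemma 10 with
$$\mu_0=1,\qquad\tau_j=g^{-1-\epsilon}\mu_{j-1},\qquad\mu_j=\tau_j^{G^2},\qquad c_j=\epsilon^{-j}.$$
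These levels are admissible for large $L$, because $\ln(1/\mu_J)\sim(1+\epsilon)(1-\epsilon)^{2J}L$ and the coefficient is below one.

We have $s(\tau_j)/s(\mu_j)\sim1/G$, and $s(\tau_i)/s(\mu_j)=O(G^{-2})$ for $i<j$. For $i>j$,
$$\frac{K(\tau_i)}{K(\mu_j)}\le\frac{K(\tau_{j+1})}{K(\mu_j)}=O\big(g^{-1-\epsilon}\sqrt{\ln g}\big).$$
Thus $d_0=o(1/G)$, and $d_j\sim c_j/G$ for $j\ge1$. Since $c_i\le\epsilon c_j$ for $1\le i<j$, Lemma 10 gives
$$\kappa_J\ge(1-o(1))\frac{1-\epsilon}{1+\epsilon}\,g.$$

*Upper bound.* Now put $G:=(1+\epsilon)g$, $\tau_1:=1/(\epsilon g)$, and $\tau_{j+1}:=\tau_j^{G^2}$. Then $\tau_{J+1}\le\nu_0$ for large $L$. Write $\sigma_j:=\tau_j^5$. By Lemma 1(a) and (2),
$$\phi_\mu(w_\nu)\le\big(1+2s(\mu)/s(\nu)\big)v(\mu)\qquad(\mu\le\nu).\tag{9}$$
For each $j\le J$, we select a point $\bar w_j$ to serve the levels $\mu\in[\tau_{j+1},\tau_j]$.

If $\epsilon v(\sigma_j)\le v(\tau_j)$, take $\bar w_j=w_{\sigma_j}$. For $\mu\ge\sigma_j$, we have $\phi_\mu(\bar w_j)\le v(\sigma_j)\le v(\mu)/\epsilon$. For $\mu<\sigma_j$, (9) gives a factor of at most $(2/\sqrt5+o(1))G$.

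Otherwise, take $\bar w_j=w_{\tau_j}$. For $\mu\ge\sigma_j$, (9) gives a bounded factor. For $\mu<\sigma_j$, (2) gives
$$s(\tau_j)\|\bar w_j-w_\mu\|\le v(\tau_j)+v(\mu)\le(1+\epsilon)v(\mu).$$
By (2) again, the factor is at most $(1+\epsilon+o(1))G$.

Finally, for $\mu\ge\tau_1$, both choices satisfy
$$\phi_\mu(\bar w_1)\le\frac{v(\tau_1)}{\epsilon}\le\frac{v(\mu)}{\epsilon\tau_1}=g\,v(\mu).$$
Hence $\kappa_J\le((1+\epsilon)^2+o(1))g$. Letting $\epsilon\to0$ in both bounds completes the proof. □

## D. PROOF OF THEOREM 5

By Lemma 1, it suffices to show that each $\nu=\tau_j$ satisfies $\phi_\nu(\hat w_\nu)\le(1+\epsilon)v(\nu)$ except with probability $\delta/J$. Write $v=v(\nu)$. On $V$ we have $\|u\|^2=\mathbb E\langle u,x\rangle^2$. Thus, for independent random signs $\varepsilon_i$,
$$\mathbb E\sup_{u\in V,\ \|u\|\le1}\Big|\frac1m\sum_i\varepsilon_i\langle u,x_i\rangle\Big|\le\sqrt{n/m}.\tag{10}$$
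We use symmetrization and the contraction inequality for 1-Lipschitz functions vanishing at zero [16]. Each costs a factor of 2.

Suppose first that $v>0$. On $W\times[0,\infty)$, consider the convex function
$$F(w,\alpha):=\alpha+\nu^{-1}\mathbb E[|y-\langle w,x\rangle|-\alpha]^+.$$
Let $(w_\nu,\alpha_\nu)$ minimize it, and let $\hat F$ be its empirical version. On the set $D:=\{F\le(1+\epsilon)v\}$, we have $0\le\alpha\le2v$ and, by (2), $\|w-w_\nu\|\le3v/s(\nu)$. Put
$$\Delta:=\sup_D\big|(\hat F-F)(w,\alpha)-(\hat F-F)(w_\nu,\alpha_\nu)\big|.$$
For $\alpha\ge0$, we have $[|r|-\alpha]^+=[r-\alpha]^++[-r-\alpha]^+$. Apply symmetrization, contraction and (10) to each of the two terms. Since $s(1)\le\min\{1,s(\nu)\}$, we obtain
$$\mathbb E\Delta\le\frac{8}{\nu\sqrt m}\Big(\frac{3v\sqrt n}{s(\nu)}+2v\Big)\le\frac{40v\sqrt n}{\nu s(1)\sqrt m}\le\frac{\epsilon\delta v}{J}.$$
By Markov's inequality, $\Delta<\epsilon v$ except with probability $\delta/J$.

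On this event, every minimizer of $\hat F$ lies in $D$. Otherwise, the segment joining it to $(w_\nu,\alpha_\nu)$ would contain a point with $F=(1+\epsilon)v$ and $\hat F\le\hat F(w_\nu,\alpha_\nu)$, forcing $\Delta\ge\epsilon v$.

If $v=0$, then almost surely $\langle\hat w_\nu-w_\nu,x_i\rangle=0$ for all $i$. The supremum of $|m^{-1}\sum_i|\langle u,x_i\rangle|-s(1)|$ over unit vectors $u\in V$ has mean at most $4\sqrt{n/m}$. It is therefore below $s(1)$ except with probability $\delta/J$, and then $\hat w_\nu=w_\nu$. □

## E. PROOFS OF LEMMA 6 AND THEOREM 7

*Lemma 6(a).* For $\mu\ge\nu$, we have $\phi_\mu(w_\nu)\le v(\nu)\le\phi_\nu(w_\mu)\le v(\mu)/\nu$. For $\nu_0\le\mu\le\nu$, the vector $u=w_\nu-w_\mu$ satisfies
$$\|\langle u,x\rangle\|_{(\mu)}\le B(\nu)\|\langle u,x\rangle\|_{(\nu)}\le2B(\nu)v(\mu).$$
The triangle inequality gives the claim.

*Lemma 6(b).* After rescaling $u$, $z'$ and $z''$, choose $w^0$ with $w^0,w^0+u\in W$. Let $y:=\langle w^0,x\rangle+z'$. These two points have residuals $z'$ and $-z''$. If $\{w\}$ is a κ-cover, then
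$$\mathbb E|\langle w-w^0,x\rangle|\le(\kappa+1)\mathbb E|z'|,\qquad\|\langle w^0+u-w,x\rangle\|_{(\nu_0)}\le(\kappa+1)\|z''\|_\infty.$$
Multiply the first inequality by $B(1)$ and add the second. The resulting left side is at least $\|\langle u,x\rangle\|_{(\nu_0)}$. □

*Theorem 7.* Each $z=\langle u,x\rangle$ is log-concave. Borell's inequality [17] states that $\|z\|_{L_p}\lesssim(p/q)\|z\|_{L_q}$ for $p\ge q\ge1$.

Let $p=\ln(e/\tau)$. Hölder's inequality gives $\|z\|_{(\tau)}\le e\|z\|_{L_p}$. The Paley–Zygmund and Borell inequalities give $\mathbb P\{|z|\ge\|z\|_{L_q}/2\}\ge e^{-cq}$ for $q\ge1$ and a universal $c$. Taking $q=\ln(1/\tau)/c$ yields $\|z\|_{(\tau)}\gtrsim\|z\|_{L_p}$. When this $q$ is below one, the same bound follows from $\|z\|_{(\tau)}\ge\mathbb E|z|$. Consequently,
$$\|z\|_{(\mu)}\lesssim\frac{\ln(e/\mu)}{\ln(e/\tau)}\|z\|_{(\tau)}\qquad(\mu\le\tau).\tag{11}$$

The equation $\nu B(\nu)=1$ has a solution because $B$ is continuous, $B(\nu_0)=1$ and $B(1)\ge1$. Lemma 6(a) gives the upper bound.

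For the lower bound, choose $u$ with $\|z\|_{(\nu)}=1$ and $\|z\|_{(\nu_0)}=1/\nu$, and split $z$ at level $\nu^2$. By (1) and (11),
$$\|z''\|_\infty\lesssim1,\qquad\mathbb E|z'|\lesssim\nu^2,\qquad B(1)\lesssim\nu^{-1}\ln(e/\nu).$$
Lemma 6(b) and $\kappa_1\ge1$ now give $\kappa_1\gtrsim1/\nu$.

Finally, (11) gives $1/\nu=B(\nu)\lesssim(1+L)/\ln(e/\nu)$, so $1/\nu\lesssim L/\ln L$. The one-dimensional Laplace distribution has $s(\nu)=\ln(e/\nu)$. It attains this order by (5) and Theorem 3. □

## F. PROOF OF THEOREM 8

Let $X$ be the $m\times n$ input matrix. Let $T_k$ denote the sum of the $k$ largest absolute coordinates, so that $\|\langle u,x\rangle\|_{(k/m)}=T_k(Xu)/k$. For a standard Gaussian $g\in\mathbb R^m$, put $M_k:=\mathbb ET_k(g)$. Then $M_k\asymp k\sqrt{\ln(em/k)}$ and $M_m=m\sqrt{2/\pi}$.

The norm $T_k$ is $\sqrt k$-Lipschitz. Gordon's inequalities [18] and Gaussian concentration therefore give
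$$\sup_{\|u\|_2=1}|T_k(Xu)-M_k|\le\sqrt k(\sqrt n+t)\tag{12}$$
with probability at least $1-2e^{-t^2/2}$. All the events used below have probability tending to one.

*Part (a), upper bound.* Write $\Lambda:=\ln(e\min\{N,m/N\})$. We use (12) with $t=\sqrt N/100$ at a bounded number of values of $k$. Since $N\le(1/2+o(1))m$ and $1.01/\sqrt2<\sqrt{2/\pi}$, the cases $k=1$ and $k=m$ give
$$\|Xu\|_\infty\lesssim\sqrt N,\qquad\|Xu\|_1\gtrsim m\qquad(\|u\|_2=1).$$
In particular, $B(1)\lesssim\sqrt N$.

Let $\nu=N^{-1/3}$ and $k=\lceil\max\{\nu m,cN\}\rceil$, for a large constant $c$. If $k\le m$, then (12) gives, for all unit $u$,
$$\|\langle u,x\rangle\|_{(\nu)}\ge T_k(Xu)/k\gtrsim\sqrt\Lambda.$$
If $k>m$, then $\Lambda\asymp1$, and $\|\langle u,x\rangle\|_{(\nu)}\gtrsim\sqrt\Lambda$ follows from the bound on $\|Xu\|_1$. Hence $B(\nu)\lesssim\sqrt{N/\Lambda}$. Also $1/\nu\lesssim\sqrt{N/\Lambda}$, so Lemma 6(a) gives the claim.

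*Part (a), lower bound.* Suppose first that $m\ge N^2$. Let $u$ be the direction of the longest row, so that $\|Xu\|_\infty\gtrsim\sqrt N$. Split $\langle u,x\rangle$ at level $k/m$, where $k=\lceil m/N\rceil\ge N$. By (1) and (12), $\|z''\|_\infty\lesssim\sqrt\Lambda$ and $\mathbb E|z'|\lesssim\sqrt\Lambda/N$. Lemma 6(b) gives $\kappa_1\gtrsim\sqrt{N/\Lambda}$.

Suppose now that $m<N^2$. Then $n\asymp N$ and $\Lambda\asymp\ln(em/n)$. Rotate the coordinates so that the first row is $(\ell,0,\dots,0)$, where $\ell\asymp\sqrt n$. The remaining rows form a standard Gaussian matrix $(g,X')$, whose first column we call $g$.

The Kashin–Garnaev–Gluskin theorem for Gaussian matrices [19, Ch. 10] states that, with probability $1-O(e^{-c'n})$, every λ with $X'^\top\lambda=0$ satisfies
$$\|\lambda\|_2\lesssim\sqrt{\Lambda/n}\,\|\lambda\|_1.$$
For $a:=\sqrt{2\ln(em/n)}$, the sum $\sum_i([|g_i|-a]^+)^2$ has mean at most $2n/e$ and variance $O(n)$. It is therefore at most $n$ with probability tending to one. For all such λ,
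$$\langle g,\lambda\rangle\le a\|\lambda\|_1+\sqrt n\|\lambda\|_2\lesssim\sqrt\Lambda\|\lambda\|_1.$$
By linear programming duality, some $u'$ satisfies $\|g+X'u'\|_\infty\lesssim\sqrt\Lambda$.

Take $u=(1,u')$. Let $z'$ be the part of $Xu$ on the first row, and let $z''$ be the rest. Then $\|Xu\|_\infty\ge\ell$, $\|z''\|_\infty\lesssim\sqrt\Lambda$, and $B(1)\mathbb E|z'|\lesssim N/m\lesssim1$. Lemma 6(b) again gives the claim.

*Part (b).* The sequence $h_k:=k\ln(em/k)$ is increasing and is at least $\max\{k,\ln m\}$. Apply (12) to every $k\ge k_0$ with $t=(nh_k)^{1/4}$. The failure probabilities sum to $o(1)$, and
$$T_k(Xu)=(1+o(1))M_k\|u\|_2$$
uniformly in $u$ and $k\ge k_0$. Linear interpolation extends this to nonintegral $k$.

Thus (2) holds on $[\nu_0,1]$ up to factors $1+o(1)$, with $s(\nu):=M_{\nu m}/(\nu m)\asymp\sqrt{\ln(e/\nu)}$. Lemma 1 uses (E) only through (2). Applying it to the whole path, and to a grid on which $s$ grows by factors $1+\epsilon/3$, proves both statements. □
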